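# Robust Key Agreement with Unlimited Interaction: Two-Way Capacity and Bounds for All Directed Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—The nodes of a directed network with unit-capacity links wish to agree, with zero error, on a random key that need not be secret. An adversary sees all traffic and controls up to $t$ links throughout, and the number of rounds is unrestricted. We show that the capacity is positive exactly when, after any $2t$ links are deleted, some node can still reach all the others. In that case it lies between $R$ and $R+t$ for an explicit cut quantity $R$. For the two-way network of Chan, Cai and Grant, with $n_1$ forward and $n_2$ backward links, we determine the capacity for all $n_1,n_2,t$. It is at least $n_1+n_2-2t$, even when no message can be sent reliably in either direction. For this network we also find the exact number of rounds needed for a positive rate.

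## I. INTRODUCTION

Randomized codes and distributed algorithms often need a seed that is the same at every node. The seed may be public, but it must have high entropy. The rate at which such common randomness can be produced over noisy channels was studied in [2], and for networks of channels in [3].

Chan, Cai and Grant [1] posed the problem for adversarial tampering. Alice has $n_1$ links to Bob, Bob has $n_2$ links to Alice, and Eve may rewrite the contents of any $t$ links. They asked for the zero-error key agreement capacity. They showed that it vanishes if $t\ge\max(n_1,n_2)$, and gave a two-round inner bound for $n_2>2t$. They also found a scheme for $n_1=n_2=2$ and $t=1$, where neither direction has a guaranteed honest majority.

The obvious way to agree on a key is to transmit it. In an acyclic network, error-correcting network codes achieve the minimum cut less $2t$ [4]. Kim, Ho, Effros and Avestimehr [5] found the transmission capacity of the two-way network with unlimited feedback. It is zero unless the sender has more than $2t$ links. So transmission does not explain the example in [1], and it is natural to ask how far that example extends.

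We keep the links, their bandwidth and the adversary of the two-round model in [1], but allow the traffic to be spread over any number of rounds. For $n_1\ge n_2$ we prove that the capacity, in units of one link, is

$$
C=\begin{cases}
n_1+n_2-t & \text{if } n_2>2t,\\
\min(n_1-t,\ n_1+2n_2-2t) & \text{if } n_1>2t \text{ and } n_2<t,\\
(n_1+n_2-2t)^+ & \text{otherwise.}
\end{cases}\tag{1}
$$

The middle line is the transmission capacity of [5]. The last line shows that an honest majority among all links suffices, whichever way the links point.

That line is a case of our main theorem, which applies to every directed network in which all nodes need the key. Let $\rho(X)$ be the number of links entering a node set $X$, and put

$$
R=\min\frac{1}{k-1}\sum_{i=1}^k\bigl(\rho(X_i)-t\bigr),\tag{2}
$$

where the minimum is over all families of $k\ge2$ disjoint nonempty node sets. We prove that $C=0$ if $R\le0$, and that $R\le C\le R+t$ otherwise. By (1), both ends of this interval are attained. For acyclic networks with $R>0$, the lower bound is the rate of [4].

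Agreement without pairwise reliable communication also occurs in Byzantine consensus. Tseng and Vaidya characterized the directed graphs that permit exact consensus with faulty nodes [6], and iterative approximate consensus with transient link faults [7]. These are feasibility results, with a validity requirement in place of entropy. Secret key agreement against an adversary who sees only part of the traffic is treated in [8].

Our proofs use several known ideas: algebraic network coding [9], colouring a confusion graph [10], viewing a decision as a continuous function of an infinite execution [11], and impossibility proofs that wire together copies of the nodes [12]. Our scheme with the fewest rounds is modelled on Dolev–Strong broadcast [13], with corrupted links in the role of signatures.

Section II sets out the model. Section III proves the bounds for general networks. Section IV determines the capacity and the number of rounds for two-way networks.

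*Notations:* We write $x^+=\max(x,0)$ and $r(X)=\sum_{v\in X}r_v$. Logarithms are binary. Constants in $O(\cdot)$ depend only on the network and $t$.

## II. PROBLEM FORMULATION

A network is a finite loopless directed multigraph on a node set $V$ with $|V|\ge2$. The network and $t\ge1$ are known to all nodes. The nodes have independent, finite-valued private randomness.

A *scheme of length $m$* has finitely many rounds. In each round, each link carries a string of a prescribed length, possibly zero. The lengths on any one link sum to at most $m$ bits. The *view* of a node consists of its randomness and all that it has received. Its transmissions, and finally its key, are functions of its view.

Eve sees every transmission, including those of the current round, and may replace it by another string of the same length. The links that she ever alters are called *corrupted*. A run is *legal* if at most $t$ links are corrupted. A scheme has *zero error* if all nodes output the same key $K$ in every legal run.

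*Definition 1:* The capacity $C$ is the supremum of the numbers $c$ for which there are zero-error schemes of length $m\to\infty$ with $H(K)\ge cm-o(m)$ under Eve's worst strategy.

With two nodes and two rounds, forward and then backward, this is the model of [1]. The multi-round extension in [1] is different: each round there has new links, so Eve pays for every altered message. Here a corrupted link is hers in all rounds.

We will use the following equivalent forms of the condition $R>0$:

1. $\rho(X)+\rho(Y)>2t$ for all disjoint nonempty $X,Y$.
2. After any $2t$ links are deleted, some node has a path to every node.

The first is equivalent to $R>0$ by taking the two smallest terms of the sum in (2). The second is equivalent to the first because a digraph has no such node exactly when it has two disjoint nonempty sets that no link enters.

## III. ZERO-ERROR KEY AGREEMENT IN NETWORKS

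We begin with what Eve can enforce.

*Theorem 1 (Outer bounds):* If $X,Y$ are disjoint and nonempty and $\rho(Y)\le2t$, then

$$
C\le\bigl(\rho(X)-t+(\rho(Y)-t)^+\bigr)^+.\tag{3}
$$

If $R\le0$, then $C=0$. If $R>0$, then $C\le R+t$.

*Proof:* Split the links entering $Y$ into a set $F$ of size $\min(t,\rho(Y))$ and a set $F_1$ of size $(\rho(Y)-t)^+$. Let $F_2$ consist of $\min(\rho(X),t-|F_1|)$ links entering $X$.

Eve simulates copies of all nodes outside $Y$, with fixed randomness. The copies hear each other and the real nodes of $Y$, except that they receive zeros on $F_2$. On $F$, she delivers the copies' transmissions to $Y$.

The real nodes form a legal run. The nodes of $Y$ and the copies also form a legal run, with corruption confined to $F_1\cup F_2$. Hence the copies output the real key. The views of the copies in $X$ depend only on the $\rho(X)-|F_2|$ remaining links entering $X$, which proves (3).

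If $R\le0$, choose $X,Y$ with $\rho(X)+\rho(Y)\le2t$ and $\rho(X)\le t$. Then (3) gives $C=0$.

If $R>0$, let $X_1,\dots,X_k$ attain (2). Eve sets to zero $t$ of the links entering these sets. Let $U_i$ be the randomness of the nodes in $X_i$. The key is a function of $U_i$ and of what enters $X_i$, so

$$
\sum_iH(K\mid U_i)\le m\Bigl(\sum_i\rho(X_i)-t\Bigr)=m(k-1)(R+t).
$$

By independence, $\sum_iI(K;U_i)\le H(K)$. The left side is therefore at least $(k-1)H(K)$. ∎

### A. Examples

Two examples on one small network introduce the ideas behind the inner bound.

*Example 1 (Agreeing on a list):* Let $n_1=n_2=3$ and $t=2$. Alice draws a random string and starts a list with it. In each of three alternating rounds, beginning with Alice, the sender puts its whole list on all three links. In round $k$, the receiver adds to its own list every string that appears on at least $k$ links.

Alice's string reaches Bob in round 1. If Eve plants a string in round 1, she has used a forward link. Two backward links are then intact, so Alice accepts that string too. If Eve plants a string in round 2, she has used two backward links, so Bob accepts it in round 3. She cannot plant a string in round 3.

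The final lists are therefore equal and contain Alice's string. They serve as the key.

*Example 2 (Raising the rate):* Repeating lists is wasteful. Suppose instead that, at each of many steps, each party sends three linear combinations of one fresh symbol and the three symbols it has just received.

Once Bob guesses the two corrupted links, he faces three unknowns per step, namely Alice's symbol and two errors. He also has three observations per step. We may therefore expect each view to be compatible with only boundedly many views of the other party. Views can then be given short local names, and the parties need only agree on names. Their cost is negligible, so the rate approaches $2=n_1+n_2-2t$.

### B. Generalization

*Theorem 2 (Inner bound):* If $R>0$, there are zero-error schemes of length $m$ in which every key value has probability at most $2^{-Rm+O(1)}$. This holds even if Eve knows all private randomness in advance. In particular, $C\ge R$.

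Assume $R>0$ for the rest of this section. Lemma 1 decides how much randomness each node contributes. Lemma 2 provides the linear code of Example 2. Lemma 3 removes the remaining ambiguity at constant cost.

*Lemma 1:* There are rational numbers $r_v\ge0$ with $r(V)=R$ such that

$$
r(V\setminus Z)\le\rho(Z)-t\quad\text{whenever } Z\ne\emptyset \text{ and } r(V\setminus Z)>0.\tag{4}
$$

*Proof:* Put $p(Z)=R+t-\rho(Z)$. By (2), any $k\ge2$ disjoint nonempty sets satisfy

$$
\sum_{i=1}^kp(Z_i)\le R.\tag{5}
$$

Inequality (5) also holds for every minimal family of nonempty sets with empty intersection. Indeed, the sets $X_i=\bigcap_{j\ne i}Z_j$ are then nonempty and disjoint. A link enters at most one $X_i$, and if it does, it enters some $Z_j$. Hence $\sum p(Z_i)\le\sum p(X_i)\le R$.

Call a nonempty set *weak* if $\rho(Z)\le t$, that is, if $p(Z)\ge R$. Let $I$ be the intersection of all weak sets. We claim:

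$(\ast)$ If some sets with $p>0$ have a common node, then they have a common node in $I$.

Otherwise, adjoin all weak sets and take a minimal subfamily with empty intersection. It contains a weak set and at least one more set, which contradicts (5). Applying $(\ast)$ to $V$ shows that $I\ne\emptyset$.

Call a nonempty $Z$ *active* if $p(Z)>0$ and $I\not\subseteq Z$. An active set meets $I$ and has $p(Z)<R$. It suffices to find $r\ge0$, supported on $I$, with $r(I)\le R$ and $r(Z)\ge p(Z)$ for all active $Z$. We can then raise the total to $R$, and (4) follows.

By linear programming duality, it remains to prove the following. If a list of active sets, with repetitions allowed, covers each node of $I$ at most $c$ times, then its total $p$-value is at most $cR$.

We first uncross the list. Suppose that two members intersect, are not nested, and do not jointly cover $I$. Replace them by their union and intersection, and discard any set with $p\le0$. Since $\rho$ is submodular, the total does not decrease. The process ends, because each step shortens the list or increases $\sum|Z|^2$. Afterwards, any two intersecting members are nested or jointly cover $I$.

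Next suppose that some members intersect pairwise but have no common node. Take a minimal such subfamily, of size $k$. No two of its members are nested, so every node of $I$ lies in exactly $k-1$ of them. Their total is at most $R$ by (5). We may thus remove them and lower $c$ by $k-1$.

When no such subfamily remains, $(\ast)$ shows that every clique in the intersection graph of the list has size at most $c$. This graph is chordal. To see this, let $Z_1,Z_2,Z_3,Z_4$ be consecutive on an induced cycle of length at least four. Adjacent members of such a cycle cannot be nested, so $I\subseteq Z_1\cup Z_2$. By $(\ast)$, $Z_3\cap Z_4$ contains a node of $I$. But $Z_3\cap Z_1$ and $Z_4\cap Z_2$ are empty, a contradiction.

The chromatic number of a chordal graph equals its clique number [14]. So the list splits into at most $c$ families of disjoint sets, each of total at most $R$. ∎

Let $S=\{v:r_v>0\}$ and fix a node $s\in S$. By (4), every nonempty set that misses $s$ is entered by more than $t$ links. Hence $s$ has a path to every node after any $t$ links are deleted.

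For the moment suppose that $r$ is integral. The *data stage* has steps $i=0,\dots,T-1$, in each of which every link carries a symbol of $\mathbb F_q$. Let $z_u[i]$ be the vector formed by the symbols that $u$ receives in step $i$ and by $r_u$ fresh uniform symbols. In step $0$ all nodes send zeros. In step $i+1$, node $u$ sends $\langle a_e,z_u[i]\rangle$ on each outgoing link $e$, where $a_e$ is a fixed vector.

Write $z_u=\sum_iz_u[i]D^i$, and let $z^e$ denote the coordinate received on link $e$. If corruption is confined to $F$, then

$$
z^e\equiv D\,\langle a_e,z_u\rangle\pmod{D^T}\quad\text{for every link } e=(u,w)\notin F.\tag{6}
$$

Call any solution of (6) an *$F$-trajectory*. These form a vector space.

*Lemma 2:* Suppose that $r$ is integral. There are a power of two $q$, vectors $a_e$ and a constant $c$ such that the following hold for all $T>c$, all link sets $F,F'$ of size at most $t$, and every $F$-trajectory $z$ with $z_s=0$.

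(a) $z_u\equiv0\pmod{D^{T-c}}$ for all $u\in S$.

(b) If $z'$ is an $F'$-trajectory and $z'_v=z_v$ for some node $v$, then $z'_s\equiv0\pmod{D^{T-c}}$.

*Proof:* We first treat the system without delay. An *$F$-state* is a collection of vectors $z_u$ over $\mathbb F_q$ with $z^e=\langle a_e,z_u\rangle$ for all $e=(u,w)\notin F$. Choose the $a_e$ independently and uniformly.

For $j\in\{1,2\}$, we count $j$-tuples whose $l$th member is an $F_l$-state, where $|F_l|\le t$. Each coordinate of such a tuple carries an element of $\mathbb F_q^j$. Let $L_u$ be the span of the elements on the coordinates of node $u$. For prescribed spaces $L_u$, we claim that the expected number of tuples is at most $q^\gamma$, where

$$
\gamma=\sum_ur_u\dim L_u+jt-\#\{\text{links }(u,w):L_u\not\subseteq L_w\}.\tag{7}
$$

Fix the values of all coordinates, with these spans. The elements sent on the links are then independent, and the element $\eta_e$ sent on $e=(u,w)$ is uniform on $L_u$. The equation of $e$ says that the received element lies in $\eta_e+E_e$, where $E_e$ is spanned by the unit vectors indexed by those $l$ with $e\in F_l$.

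Sum the product of these probabilities over all assignments in which the coordinates of each $u$ lie in $L_u$. The sum factorizes. Each fresh coordinate at $u$ contributes $|L_u|$, and link $e$ contributes

$$
\sum_{\epsilon\in E_e}\Pr(\eta_e+\epsilon\in L_w).
$$

This is at most $|E_e|$, and at most $|E_e|/q$ if $L_u\not\subseteq L_w$. Since $\prod_e|E_e|\le q^{jt}$, the claim follows.

We apply it twice.

*One state.* Consider $F$-states whose set $Z=\{u:z_u=0\}$ is nonempty and does not contain $S$. Here $\gamma=r(V\setminus Z)+t-\rho(Z)\le0$ by (4). So the expected number of such states is $O(1)$.

*Two states.* Consider an $F$-state $z$ that vanishes on $S$ and an $F'$-state $z'$ that vanishes at no node, with $z_v=z'_v$ for some $v$. Every $L_u$ is a line or the whole plane. It is spanned by $(0,1)$ on $S$ and by $(1,1)$ at $v$.

Suppose that $k\ge2$ distinct lines occur, on node sets $X_1,\dots,X_k$. Every link entering an $X_i$ is counted in (7). By (2) and $R\ge1$,

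$$
\gamma\le R+2t-\sum_i\rho(X_i)\le-(k-2)(R+t)\le-(k-2).
$$

There are $O(q^{k-2})$ choices of the spaces. So the expected number of such pairs is again $O(1)$.

Both kinds of object are nonzero and are preserved by nonzero scalars. If one exists, then $q-1$ exist. Hence, with probability $1-O(1/q)$, neither kind exists for any $F,F'$.

In that event, a state that vanishes at one node vanishes on $S$. So $z_s=0$ implies that $z$ vanishes on $S$. If moreover $z'_v=z_v$, then $z'$ must vanish at some node, and so $z'_s=0$. These are the delay-free forms of (a) and (b).

Each of these finitely many implications reads $A(a)\xi=0\Rightarrow B\xi=0$, where $B$ is constant and the entries of $A(a)$ are affine in the coefficients $a$. Let $\tilde A(a)$ be $A(a)$ with the rows of $B$ appended. By the Schwartz–Zippel lemma, with probability $1-O(1/q)$, each $\tilde A(a)$ has the same rank as it has with indeterminate coefficients. Fix a large $q$ and coefficients with all these properties. Then, over $\mathbb F_q(D)$,

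$$
\operatorname{rank}A(Da)\ge\operatorname{rank}A(a)=\operatorname{rank}\tilde A(a)\ge\operatorname{rank}\tilde A(Da).
$$

Thus $f(D)B=P(D)A(Da)$ for a nonzero polynomial $f$ and a polynomial matrix $P$. The hypotheses of (a) and (b) have the form $A(Da)\xi\equiv0\pmod{D^T}$. They imply $B\xi\equiv0\pmod{D^{T-c}}$, where $c$ bounds the degrees of all the polynomials $f$. ∎

*Lemma 3:* Let $\Gamma$ be a finite graph of maximum degree at most $\Delta$, known to all nodes. Suppose that $s$ holds a vertex $y$ of $\Gamma$, and every other node holds $y$ or a neighbour of $y$. There is a deterministic protocol after which, in every legal run, all nodes output the same vertex, at distance at most $4t+2$ from $y$. Its length depends only on $\Delta$, $t$ and the network.

*Proof:* We reduce the problem to a finite task, solve that task with infinitely many rounds, and then show that finitely many suffice.

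*Step 1: A finite task.* Put $\ell=4t+3$. Colour $\Gamma$ greedily so that distinct vertices within distance $2\ell$ have distinct colours. The palette can be chosen to depend only on $\Delta$ and $t$. For a colour $i$, let $\delta_v(i)$ be the distance from the vertex held by $v$ to the nearest vertex of colour $i$, truncated at $\ell$. Then

$$
\delta_s\text{ has a zero},\qquad|\delta_v(i)-\delta_s(i)|\le1\ \text{ for all } v,i.\tag{8}
$$

It suffices to agree on a colour $i$ with $\delta_s(i)\le4t+2$. Each node then outputs the unique vertex of that colour within distance $\ell$ of its own. We solve this task for all inputs $\delta_v$ with values in $\{0,\dots,\ell\}$ that satisfy (8). The task no longer involves $\Gamma$.

*Step 2: Infinite runs.* In every round $1,2,\dots$, let each node send its entire view, including its input, on all outgoing links. Let $\Omega_F$ be the set of infinite runs with inputs satisfying (8) and corruption confined to $F$, where $|F|\le t$. It is a closed subset of a countable product of finite sets, and so is compact.

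Write $\sigma_v$ for the infinite view of $v$ in run $\sigma$. If a path from $u$ to $v$ is uncorrupted in both $\sigma$ and $\tau$, then

$$
\sigma_v=\tau_v\ \Longrightarrow\ \sigma_u=\tau_u.\tag{9}
$$

Call two legal runs *linked* if some node has the same infinite view in both. We claim that a shortest chain of linked runs has at most $2t+1$ steps.

Suppose that $\sigma^0,\dots,\sigma^{2t+2}$ begin a shortest chain, with $\sigma^j\in\Omega_{F_j}$. Let $X_j$ be the set of nodes whose views agree in $\sigma^{j-1}$ and $\sigma^j$. Consecutive sets $X_j$ are disjoint, since otherwise the chain could be shortened. By (9), every link entering $X_j$ lies in $F_{j-1}\cup F_j$. A link of $F_j$ enters at most one of $X_j$ and $X_{j+1}$. Hence

$$
(t+1)(2t+1)\le\sum_{j=1}^{2t+2}\rho(X_j)\le(2t+3)t,
$$

which is false. This proves the claim.

*Step 3: Linking is a partial function.* Let $W$ be the compact set of infinite views of $s$ in legal runs. Define the closed relation

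$$
\Phi_{F,F'}=\{(\sigma_s,\sigma'_s):\sigma\in\Omega_F\text{ and }\sigma'\in\Omega_{F'}\text{ are linked}\}.
$$

It is a partial function. Indeed, let $(\sigma,\sigma')$ and $(\tau,\tau')$ be two such pairs with $\sigma_s=\tau_s$. Since $R>0$, some node $o$ reaches all nodes while avoiding $F\cup F'$. By (9),

$$
\sigma'_o=\sigma_o=\tau_o=\tau'_o.
$$

There is a path from $s$ to $o$ avoiding $F'$, so $\sigma'_s=\tau'_s$.

Let $\approx$ be the equivalence relation on $W$ generated by these relations. By Step 2, it is the union of their compositions of length at most $2t+1$. By compactness, these compositions are closed. Thus $\approx$ is a finite union of partial functions $\phi_1,\dots,\phi_n$ with closed graphs. In particular it is closed, and the quotient $Q=W/{\approx}$ is compact and metrizable.

*Step 4: The quotient is zero-dimensional.* This means that $Q$ has a base of clopen sets. A *cylinder* is the set of views in $W$ with a given finite prefix. Take $J\subseteq\{1,\dots,n\}$ and a cylinder $U$ such that $U\times U$ misses $\phi_j$ for all $j\notin J$. Put

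$$
W_{J,U}=\{x\in U:(x,x)\in\phi_j\text{ for all }j\in J\}.
$$

These countably many compact sets cover $W$. Indeed, given $x$, take $J=\{j:(x,x)\in\phi_j\}$ and a sufficiently small cylinder around $x$.

If $x,x'\in W_{J,U}$ and $x\approx x'$, then $(x,x')\in\phi_j$ for some $j\in J$. Since $(x,x)\in\phi_j$ too, we have $x=x'$. So each $W_{J,U}$ maps homeomorphically onto a closed zero-dimensional subset of $Q$.

The countable sum theorem [15, Ch. II] states that a separable metrizable space is zero-dimensional if it is a countable union of closed zero-dimensional subsets. It therefore applies to $Q$.

*Step 5: Stopping.* For each colour $i$, let $Q_i$ be the set of classes containing a view with $\delta_s(i)>4t+2$. This set is closed.

The inputs of $s$ in linked runs differ pointwise by at most $2$, by (8). So if $\delta_s(i)=0$ for one view in a class, Step 2 shows that the class is outside $Q_i$. The open sets $Q\setminus Q_i$ therefore cover $Q$.

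Since $Q$ is compact and zero-dimensional, this cover is refined by a finite partition into clopen sets. We obtain a continuous assignment of a colour $i$ to every legal run, which satisfies $\delta_s(i)\le4t+2$ and is equal on linked runs.

For each node $v$, the sets of its infinite views that correspond to different colours are disjoint and compact. They are thus distinguished by prefixes of some fixed length. Stop the protocol at the largest of these lengths. Every finite legal run extends to an infinite one, so all nodes can output its colour. ∎

*Proof of Theorem 2:* Choose a positive integer $h$ such that $hr$ is integral. Regard each link as $h$ parallel links. Replacing $\rho,t,r,R$ by $h\rho,ht,hr,hR$ preserves (2) and (4), so Lemma 2 applies. Run its data stage for $T$ steps. This uses $hT\log q$ bits of each original link and $hRT$ fresh symbols.

Let the vertices of $\Gamma$ be the possible views of $s$ in the data stage. Join two of them if they occur in two legal runs in which some node has the same view.

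Fix a vertex $y$, sets $F,F'$ containing the corrupted links of the two runs, and the node that shares its view. If two neighbours of $y$ arise from these choices, subtract the corresponding trajectories. By Lemma 2(b), the two neighbours agree except in the last $c$ steps. So the degree of $\Gamma$ is bounded independently of $T$.

Each node now picks a legal run of the data stage consistent with its own view, and takes the view of $s$ in that run. This vertex equals, or is adjacent to, the true view $y$. The nodes apply Lemma 3 on the original network, using $O(1)$ further bits. The output vertex is the key.

Each key is compatible with $O(1)$ vertices $y$. By Lemma 2(a), each $y$ is compatible with $O(1)$ values of the fresh symbols. Every key therefore has probability $O(q^{-hRT})$, however Eve acts. Take $T$ as large as the length $m$ permits. ∎

**Remark:** By (3), $C=R$ whenever $R>0$ and the minimum in (2) is attained by two sets, one of which is entered by between $t$ and $2t$ links.

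## IV. TWO-WAY NETWORKS

We return to Alice and Bob, and put $N=n_1+n_2$. Here $R=N-2t$.

### A. Capacity

*Theorem 3:* For $n_1\ge n_2\ge0$, the capacity of the two-way network is given by (1).

*Proof:* Consider the last line of (1). If $N\le2t$, Theorem 1 gives $C=0$. Otherwise one of $n_1,n_2$ lies between $t$ and $2t$, and the remark above gives $C=N-2t$.

For the other two lines, use symbols of $\lceil\sqrt m\rceil$ bits. A *slot* consists of a symbol on each forward link, then a symbol and a flag bit on each backward link, then a flag bit on each forward link. In a direction with more than $2t$ links, repetition on all links is reliable. The flags, and any bounded number of wasted slots, cost $O(\sqrt m)$ bits.

*The case $n_2>2t$.* Theorem 1 gives $C\le N-t$.

In each slot Alice sends $n_1$ uniform symbols. Bob extends what he receives to a uniformly chosen word of an $[N,N-t]$ MDS code, and sends the remaining $n_2$ symbols. The word that Alice has sent and received differs from Bob's in at most $t$ places. It is therefore a codeword exactly when the two are equal. She reports the outcome of this test by repetition.

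If the test fails, the parties exchange their words by repetition and identify a corrupted link. They discard that link and reduce $t$ by one. This preserves $N-t$ and the inequalities $n_1,n_2>2t$, and it happens at most $t$ times.

Whether the test passes or fails, both parties learn the $N-t$ fresh symbols of the slot. Taking these symbols from a fixed number of slots as the key achieves rate $N-t$.

*The case $n_1>2t$ and $n_2<t$.* Taking $Y$ to be Alice in (3) gives $C\le n_1-t$.

For the second bound, put $j=t-n_2$ and let Eve set all backward links to zero. Suppose that two values of Alice's randomness then give the same transmissions on the first $n_1-2j$ forward links. By corrupting $j$ forward links in each of the two runs, Eve can give Bob the same view. The two values therefore give the same key. Hence $C\le n_1-2j$.

The matching rate is achieved by transmission [5]. We include a short argument. Alice sends uniform words of an MDS code with redundancy $\max(t,2j)$. Bob keeps a set $B$ of forward links that he knows to be corrupted. If his received word agrees with a codeword outside $B$, that codeword is correct. Otherwise he raises an alarm on every backward link.

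Alice honours the first $t$ alarms that arrive on each link. She reports by repetition whether she is honouring one, and if so resends the word by repetition. This happens at most $tn_2$ times. Each genuine alarm that she honours lets Bob enlarge $B$.

If some backward link is uncorrupted, it follows by induction that there are at most $t$ genuine alarms, and that all are honoured. So an ignored alarm tells Bob that all backward links are corrupted. His word then has at most $j$ errors, which he corrects. ∎

For $t=1$, the two-round examples of [1] achieve rate $1$ when $n_1=n_2=2$ and rate $3$ when $n_1=n_2=3$. With unlimited interaction, these networks have capacities $2$ and $5$.

### B. Number of Rounds

Suppose now that the parties alternate for $w$ rounds. Let $\nu_k\in\{n_1,n_2\}$ be the number of links of the sender in round $k$.

*Theorem 4:* A positive zero-error rate is achievable in these $w$ rounds if and only if

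$$
\sum_{k=i}^{j}(\nu_k-t)>t\quad\text{for some }1\le i\le j\le w.\tag{10}
$$

*Proof:* Suppose that (10) holds. Use only a shortest such interval, and renumber it as $1,\dots,w$. Put $\theta_k=\sum_{i\le k}(\nu_i-t)$. By minimality, every $\theta_k$ is positive.

The first sender starts with a list containing one uniform string. The other party starts with the empty list. In round $k$, the sender puts its list on every link, and the receiver adds each string that appears on at least $\theta_k$ links. Messages of round $k$ are read as lists of at most $(N+1)^{k-1}$ strings. Lists after that round then have size at most $(N+1)^k$.

We claim that after round $k$ the receiver's list contains the sender's. We also claim that, if it is strictly larger, at least $\theta_k$ links in the direction of round $k$ are corrupted.

For $k=1$, the containment holds because at least $\nu_1-t$ links are intact. For $k>1$, it is immediate if the lists were already equal. If they were not, at least $\theta_{k-1}$ links of the opposite direction are corrupted. So at least $\nu_k-(t-\theta_{k-1})=\theta_k$ links deliver the sender's list. In all cases, a string outside the sender's list can be added only through $\theta_k$ corrupted links. This proves both claims.

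Since $\theta_w>t$, the final lists are equal. They have bounded size and contain the initial string, so the rate is positive.

Conversely, suppose that (10) fails. Define $\beta_0=0$ and

$$
\beta_k=(\beta_{k-1}+\nu_k-t)^+.
$$

Each $\beta_k$ is zero or a sum as in (10). Thus $\beta_k\le t$, and consequently $\beta_k\le\nu_k$.

Arrange copies $P_1,\dots,P_{w+2}$ of the two parties alternately in a row, with $P_1$ a sender in round 1. For $1\le k\le w$, let $P_{k+1}$ receive from $P_k$ on a fixed set of $\beta_k$ links, and from $P_{k+2}$ on its other $\nu_k-\beta_k$ incoming links. Each end of the row hears only its neighbour.

For $k\le w$, the pair $P_k,P_{k+1}$ forms a run with at most $\beta_{k-1}+\nu_k-\beta_k\le t$ corrupted links. The last pair has at most $\beta_w\le t$. So all copies output the same key.

Let $P_1,P_2$ be the real parties, and let Eve simulate the others with fixed randomness. After round 1, the views of $P_3,P_4,\dots$ are constant, since $P_2$ has not spoken. By induction, after round $k$ the view of $P_l$ is constant for every $l\ge k+2$. The key of $P_{w+2}$ is therefore constant. ∎

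In particular, for $n_1=n_2=n>t$, a positive rate requires exactly $\lfloor t/(n-t)\rfloor+1$ rounds. This is $t+1$ rounds when $n=t+1$.

## V. CONCLUSION

With unlimited interaction, zero-error key agreement against $t$ corrupted unit-capacity links is possible exactly when every deletion of $2t$ links leaves a node that reaches all others. The capacity then lies between $R$ and $R+t$. For two-way networks we have found its exact value, and the number of rounds at which the rate first becomes positive.

For three or more nodes, we have not determined the capacity within this interval in general. The agreement stage of Lemma 3 has constant length, but our proof gives no explicit bound on the constant. Links of unequal capacity are not covered by our results.
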